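# Beyond the Nonparanormal: Minimax Estimation of High Dimensional Undirected Graphs with Unknown Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparanormal frees the marginals of a graphical model but keeps its dependence Gaussian. We remove the Gaussian assumption as well. The marginals are arbitrary, and the potentials are unknown functions of bounded variation, of any fixed order and of any sign or shape. We determine how many observations are needed to find every edge that is $\varepsilon$-far from conditional independence, with no false edges. For pairwise models on arbitrary graphs, and for arbitrary interactions on graphs of bounded degree, the answer is $\varepsilon^{-2}\log p+\varepsilon^{-5/2}\sqrt{\log p}$, up to powers of $\log(1/\varepsilon)$. For large $p$ it falls to $\varepsilon^{-2}\log p$ when each edge is monotone. It rises to $\varepsilon^{-4}\log p$ when an edge may take part in arbitrarily many higher order interactions. One rank-based, polynomial time estimator attains all three rates, with no incoherence or eigenvalue condition. It also keeps the parametric rate on the nonparanormal.

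**Keywords:** Graphical models, nonparanormal, conditional independence, ranks, bounded variation, $\ell_1$ regularization, minimax rates

## 1 Introduction

Regression offers a sequence of increasingly flexible models. One can transform the variables of a linear model, let each component be an unknown function, and then admit unknown interactions. Even the last step is affordable. If the components have bounded mixed variation, the order of the interactions affects the rate of estimation only through logarithms (Fang et al., 2021). This paper carries undirected graphical models through the same steps.

Liu, Lafferty and Wasserman (2009) took the first step. In their nonparanormal model, $X=(X_1,\dots,X_p)$ becomes Gaussian after unknown monotone transformations of its coordinates. They estimated the graph at a rate of roughly $n^{-1/4}$. Liu et al. (2012) and Xue and Zou (2012) obtained the parametric rate $\sqrt{\log p/n}$, and Zhao (2026) gives sharp bounds for normal scores. In this model, however, the dependence along an edge is still a single number. Liu, Lafferty and Wasserman observed that merely dropping monotonicity makes the normalizing constant intractable.

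Later work has relaxed the model in several ways. One can restrict the graph to be a forest (Lafferty et al., 2012). One can keep the interactions parametric, as in Shah et al. (2021), and leave the base measures free (Yang et al., 2018). Or one can estimate smooth pairwise potentials under incoherence or curvature conditions (Sun et al., 2015; Suggala et al., 2017). For discrete pairwise models of bounded $\ell_1$ width, such conditions are unnecessary, and order $\varepsilon^{-4}\log p$ observations find edges of weight $\varepsilon$ (Klivans and Meka, 2017; Wu et al., 2019). Minimax rates are known for a single conditional independence test with a discrete or low dimensional conditioning variable (Canonne et al., 2018; Neykov et al., 2021). Morrison et al. (2017) asked how many observations the graph of a non-Gaussian distribution requires, and suggested that it should be fewer than the distribution itself requires.

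We answer this question for potentials of bounded variation. Like the nonparanormal, this class is invariant under monotone transformations of the coordinates. Figure 1 summarizes the results. No exponent in the table depends on the degree of the graph or, within a row, on the order of the interactions.

| Potentials | Sample size for the graph |
|---|---|
| unknown, each edge monotone | $\varepsilon^{-2}\log p$ |
| unknown, pairwise, any graph | $\varepsilon^{-2}\log p+\varepsilon^{-5/2}\sqrt{\log p}$ |
| unknown, any order, bounded degree | $\varepsilon^{-2}\log p+\varepsilon^{-5/2}\sqrt{\log p}$ |
| unknown, fixed order at least three, any graph, large $p$ | $\varepsilon^{-4}\log p$ |

*Figure 1: Minimax sample sizes, up to powers of $\log(1/\varepsilon)$, when the total variation of the potentials at each vertex is bounded. The first row has the same order as in the Gaussian case.*

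Our method takes two observations, exchanges their $j$th and $k$th entries according to two coin flips, and tries to predict the coins. The coins are conditionally correlated exactly when $(j,k)$ is an edge. We show that the residuals of a penalized logistic fit reproduce this correlation to parametric accuracy, against all bounded test functions at once. We then show that, in the two middle rows of Figure 1, an edge of strength $\varepsilon$ is visible on a partition with only about $1/\varepsilon$ cells.

Several ingredients come from earlier work. Removing base measures by conditioning on order statistics goes back to Kalbfleisch (1978) and Liang and Qin (2000), and was used for graphs by Yang et al. (2018). The $\ell_1$ fit over indicator functions is a form of the highly adaptive lasso (van der Laan, 2017), which was designed for use in debiased estimators. Products of residuals underlie double machine learning (Chernozhukov et al., 2018) and the generalised covariance measure (Shah and Peters, 2020; Scheidegger et al., 2022). Our partition statistic is a smoothed relative of one due to Diakonikolas et al. (2021). The partitions are those of sparse grids (Bungartz and Griebel, 2004), and the lower bounds use Ingster's mixture method (Ingster and Suslina, 2003).

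Section 2 sets out the criterion for graph estimation. Section 3 introduces the model, and Section 4 the estimator. The theorems are stated in Section 5 and applied to examples in Section 6. Section 7 contains their proofs.

## 2 Estimating Nonparametric Graphs

Let $X$ have distribution
$$P(dx)\propto e^{H(x)}\,\mu_1(dx_1)\cdots\mu_p(dx_p),\tag{1}$$
where the $\mu_j$ are $\sigma$-finite measures on $\mathbb R$ and $H$ is finite. For a pair $j\ne k$, write $X=(X_j,X_k,Z)$, with $Z$ the remaining coordinates. The pair is absent from the edge set $E$ when $X_j$ and $X_k$ are independent given $Z$. Since the density is positive, this happens exactly when the mixed difference
$$D(z)=H(y_j,y_k,z)-H(y_j',y_k,z)-H(y_j,y_k',z)+H(y_j',y_k',z)\tag{2}$$
vanishes for almost all $(y_j,y_j',y_k,y_k',z)$.

We measure the strength of an edge by the total variation distance
$$\varepsilon_{jk}=\mathbb E\,\big\|P_{X_j,X_k\mid Z}-P_{X_j\mid Z}\otimes P_{X_k\mid Z}\big\|_{\rm TV}.$$
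This quantity refers to no parametrization, and it is positive exactly on $E$. An estimate $\hat E$ is *$\varepsilon$-accurate* if
$$\{(j,k):\varepsilon_{jk}\ge\varepsilon\}\subset\hat E\subset E .$$
If every edge has strength at least $\varepsilon$, this is exact recovery. For a class $\mathcal P$, let $n^*(\mathcal P,\varepsilon)$ be the least $n$ such that some estimator, based on $n$ independent observations, is $\varepsilon$-accurate with probability at least $2/3$ under every $P\in\mathcal P$.

Some restriction on $\mathcal P$ is needed, because conditional independence cannot be tested in general (Shah and Peters, 2020).

## 3 Models of Finite Width

Fix an integer $r\ge2$. An *orthant* is a set
$$O=\{x: x_l\in I_l\text{ for all }l\in A\},\qquad 2\le|A|\le r,$$
where each $I_l$ is a half-line $(t_l,\infty)$ or $(-\infty,t_l]$. Write $A(O)=A$ and $q(O)=\min_{l\in A}\mathbb P(X_l\in I_l)$.

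**Definition 3.1.** The distribution (1) has *order* $r$ if
$$H(x)=\int \mathbf 1_O(x)\,\nu(dO),$$
where $\nu$ is a difference of two $\sigma$-finite measures on orthants and the integral converges absolutely almost everywhere. It has *width* at most $\lambda$, or *total width* at most $\Lambda$, if for some such representation, respectively,
$$\max_j\int_{A(O)\ni j}\sqrt{q(O)}\,|\nu|(dO)\le\lambda,\qquad\qquad \max_j\int_{A(O)\ni j}|\nu|(dO)\le\Lambda .$$

Terms in one variable are absorbed into the $\mu_j$ and are unrestricted. For a smooth pairwise model $H=\sum_{j<k}\psi_{jk}$ on $[0,1]^p$, one can take
$$\Lambda=\max_j\sum_{k\ne j}\iint|\partial_j\partial_k\psi_{jk}|.$$
In general, the total width measures Hardy–Krause variation. The width is smaller because it discounts the tails, and it is finite for Gaussian distributions.

An edge is *monotone* if $(y_j-y_j')(y_k-y_k')D(z)$ is almost everywhere nonnegative or almost everywhere nonpositive. It is *local* if $D(z)$ depends on $z$ through at most $r-2$ coordinates. We consider three classes:

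- $\mathcal F(r,\Lambda)$, all distributions of order $r$ and total width at most $\Lambda$;
- $\mathcal L(r,\Lambda)$, the members of $\mathcal F(r,\Lambda)$ whose edges are all local;
- $\mathcal M(r,\Lambda)$, the members of $\mathcal F(r,\Lambda)$ whose edges are all monotone.

In a pairwise model every edge is local. In any model, $D(z)$ depends only on the common neighbors of $j$ and $k$. Indeed, if $l$ is not adjacent to $j$, then differencing $H$ in $x_l$ and $x_j$ gives zero. Thus every edge is local if the degree is at most $r-1$, or merely if each edge lies in at most $r-2$ triangles.

We assume from now on that the marginals $F_j$ are continuous. This loses nothing. If there are atoms, let $U_j$ be uniform on $[F_j(X_j-),F_j(X_j)]$, independently over $j$ given $X$. Then $X_j=F_j^{-1}(U_j)$, and $\{X_j>t\}=\{U_j>F_j(t)\}$ almost surely. So $U$ satisfies the same width bounds, belongs to the same classes, and has the same edge strengths. The ranks of a sample of $U$ are those of $X$ with ties broken at random.

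We now describe the coin construction. Fix $j\neq k$. For $\sigma=(\sigma_j,\sigma_k)\in\{\pm1\}^2$, let $T_\sigma$ act on a pair $(x,x')$ by exchanging $x_j$ with $x_j'$ if $\sigma_j=-1$, and $x_k$ with $x_k'$ if $\sigma_k=-1$. Take $X,X'\sim P$ and a uniform $\sigma$, all independent, and set
$$W=(Y,Y')=T_\sigma(X,X').$$
Let $\theta_\sigma(w)=H(x)+H(x')$, where $(x,x')=T_\sigma w$. The product base measure is invariant under $T_\sigma$, so
$$\pi(\sigma\mid w):=\mathbb P(\sigma\mid W=w)\propto e^{\theta_\sigma(w)}\propto \exp\{h_j\sigma_j+h_k\sigma_k+J\sigma_j\sigma_k\}.\tag{3}$$
Here $h_j=\frac14\sum_\sigma\sigma_j\theta_\sigma$, similarly for $h_k$, and
$$J=\tfrac14\sum_\sigma\sigma_j\sigma_k\theta_\sigma=\tfrac14\{D(z)+D(z')\}.\tag{4}$$
Neither the base measures nor the normalizing constant of $P$ appears in (3).

Define $\gamma(w)=\mathrm{Cov}(\sigma_j,\sigma_k\mid W=w)$ and $\chi(w)=\mathrm{sign}\{(y_j-y'_j)(y_k-y_k')\}$, and put
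$$\tau_{jk}=\mathbb E[\gamma(W)\chi(W)],\qquad \kappa_{jk}=\max\Big\{|\tau_{jk}|,\ \sup_{A(O)\supset\{j,k\}}\big|\mathbb E[\gamma(W)\mathbf 1_O(Y)]\big|\Big\}.$$
When $p=2$, $\tau_{12}$ is Kendall's tau. In general $\tau_{jk}$ is a partial version of it.

**Lemma 3.2.** *The function $\gamma$ has the sign of $J$, and*
$$|J|\,e^{-2(|h_j|+|h_k|+|J|)}\le|\gamma|\le|J| .$$

*Proof.* Let $\mathcal Z$ be the sum over $\sigma$ of the last expression in (3). Then
$$\gamma=4(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})=8\sinh(2J)/\mathcal Z^2 .$$
Now use $4\cosh J\le\mathcal Z\le4e^{|h_j|+|h_k|+|J|}$. ∎

The next lemma shows that $\kappa$ encodes the graph, as the precision matrix does for the nonparanormal. Write $\phi_O(x,x')=\mathbf 1_O(x)+\mathbf 1_O(x')$.

**Lemma 3.3.** *Let $P$ have finite width. If $(j,k)\notin E$, then $\gamma=0$. If $(j,k)\in E$, then $\kappa_{jk}>0$. For a monotone edge, $|\tau_{jk}|=\mathbb E|\gamma|$. If $P\in\mathcal F(r,\Lambda)$, then $(\mathbb E|\gamma|)^2\le2\Lambda\kappa_{jk}$.*

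*Proof.* The first and third statements follow from (4) and Lemma 3.2.

The law of $W$ is invariant under each $T_\sigma$ and under exchanging $Y$ with $Y'$. The first operation multiplies $\gamma$ by $\sigma_j\sigma_k$, and the second leaves it unchanged. Hence, for each fixed $\sigma$,
$$\mathbb E[\gamma(W)\phi_O(T_\sigma W)]=2\sigma_j\sigma_k\,\mathbb E[\gamma(W)\mathbf 1_O(Y)].$$
Only orthants involving both $j$ and $k$ contribute to $J$. Therefore
$$\mathbb E\gamma^2\le\mathbb E[\gamma J]=2\int_{A(O)\supset\{j,k\}}\mathbb E[\gamma(W)\mathbf 1_O(Y)]\,\nu(dO),$$
where Fubini's theorem applies because $\mathbb E\phi_O(W)\le2q(O)$. This proves the last statement. It also shows that $\kappa_{jk}=0$ implies $J=0$ almost everywhere. In that case $D=0$ almost everywhere, by (4) and the identity
$$2D(z)=\{D(z)+D(z')\}+\{D(z)+D(z'')\}-\{D(z')+D(z'')\}.\tag{5}$$
∎

**Lemma 3.4.** *If $P\in\mathcal F(r,\Lambda)$, then $\mathbb E|\gamma|\ge\frac13e^{-14\Lambda}\varepsilon_{jk}$.*

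*Proof.* Here $H$ is bounded, so we may take the $\mu_l$ to be probability measures. Changing one coordinate changes $H$ by at most $\Lambda$. Consequently $|h_j|,|h_k|,|J|\le\Lambda$, and the conditional density $f_z$ of $(X_j,X_k)$ with respect to $\mu_j\otimes\mu_k$ lies in $[e^{-2\Lambda},e^{2\Lambda}]$.

The difference between $f_z$ and the product of its marginals is
$$\iint\big\{f_z(y_j,y_k)f_z(y_j',y_k')-f_z(y_j,y_k')f_z(y_j',y_k)\big\}\,\mu_j(dy_j')\mu_k(dy_k').$$
The integrand is at most $e^{4\Lambda}|D(z)|$ in absolute value. Let $\mathbb E_0$ denote expectation when $y_j,y_j',y_k,y_k'$ are drawn from their base measures and $z,z'$ from the law of $Z$, all independently. By (5),
$$2\varepsilon_{jk}\le e^{4\Lambda}\mathbb E_0|D|\le6e^{4\Lambda}\mathbb E_0|J| .$$
The law of $W$ has density at least $e^{-4\Lambda}$ with respect to this product law, and $|\gamma|\ge e^{-6\Lambda}|J|$ by Lemma 3.2. ∎

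## 4 Estimation Method

Put
$$L=\log(np),\qquad \delta=\sqrt{L/n},\qquad m=\lfloor n/7\rfloor .$$
Divide the sample into batch 0, with $m$ observations, and batches 1, 2 and 3, with $m$ pairs of observations each. For each $(j,k)$, independent coins turn the pairs into independent copies $(W^{(i)},\sigma^{(i)})$ of $(W,\sigma)$. The constants $C_0,C_1,C_2$ below are sufficiently large, are chosen in that order, and depend only on $r$. We assume throughout that $m\ge2C_0L$.

**Quantiles.** Let $M=2^K$ be the largest power of two not exceeding $m/(C_0L)$. Cut each coordinate axis into $M$ right-closed intervals at the order statistics of batch 0 with indices $\lceil am/M\rceil$, $1\le a<M$. A *grid orthant* is one whose half-lines end at cut points. Its nominal mass $\tilde q(O)$ is the least number of intervals in one of its half-lines, divided by $M$. The two end intervals play the role of Winsorization.

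**Predicting the coins.** For each $(j,k)$, consider the logistic model
$$\pi_\beta(\sigma\mid w)\propto\exp\Big\{\sum_O\beta_O\,\tilde q(O)^{-1/2}\phi_O(T_\sigma w)\Big\},$$
where the sum is over grid orthants involving $j$ or $k$. With $\rho=C_1\delta$, let $\hat\beta$ minimize the convex function
$$-\frac1m\sum_{i\in\text{batch }1}\log\pi_\beta(\sigma^{(i)}\mid W^{(i)})+\rho\|\beta\|_1\tag{6}$$
to within $\rho$. Let $\hat e_j(w),\hat e_k(w)$ be the means of the coins under $\pi_{\hat\beta}(\cdot\mid w)$. The residual product is
$$R=(\sigma_j-\hat e_j(W))(\sigma_k-\hat e_k(W))\in[-4,4].$$

**Linear statistics.** Let $\hat\tau_{jk}$ be the average of $R\chi(W)$ over batch 2. Let $\hat\kappa_{jk}$ be the largest absolute value among $\hat\tau_{jk}$ and the batch 2 averages of $R\mathbf 1_O(Y)$, for grid orthants involving both $j$ and $k$.

**Partition statistics.** Level $\ell\in\{0,\dots,K\}$ of an axis is its partition into $2^\ell$ runs of $M/2^\ell$ consecutive intervals. Choose a set $S\supset\{j,k\}$ with $|S|\le r$, and a level for each of the $2|S|$ coordinates of $(y_S,y'_S)$. The resulting product partition $\mathcal Q$ is *admissible* if it has $N\le\sqrt m$ cells.

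For a cell $Q$, let $\hat a_Q$ and $\hat a_Q'$ be the averages of $R\mathbf 1_Q(W)$ over batches 2 and 3. With $s=(mN)^{-1/2}$, define
$$\zeta(\mathcal Q)=\sum_{Q\in\mathcal Q}\Big\{\sqrt{s^2+(\hat a_Q+\hat a'_Q)^2}-\sqrt{s^2+(\hat a_Q-\hat a'_Q)^2}\Big\}.$$
This is large when the two batches tend to agree in sign across the cells. Let $\hat\zeta_{jk}$ be its maximum over admissible partitions.

Given an upper bound $\lambda$ on the width, the estimated graph is
$$\hat E=\big\{(j,k):\max(\hat\kappa_{jk},\hat\zeta_{jk})>C_2(1+\lambda)\delta\big\}.\tag{7}$$

The procedure uses the data only through the ranks. Problem (6) has at most $(2pM)^r$ variables, and its minimizers satisfy $\|\beta\|_1\le(\log4)/\rho$. With a subgradient method, the total running time is therefore $(np)^{O(r)}$.

## 5 Theoretical Results

Our basic result says that $R$ can stand in for the unknown function $\gamma(W)$ with an error of parametric order. The potentials may be unbounded, and no condition is placed on the graph.

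**Theorem 5.1.** *Let $P$ have order $r$ and width at most $\lambda$. With probability at least $1-1/(2np)$ over batches 0 and 1,*
$$\max_{j\ne k}\ \sup_{\|g\|_\infty\le1}\big|\mathbb E[R\,g(W)]-\mathbb E[\gamma(W)g(W)]\big|\le C(1+\lambda)\sqrt{\frac{\log(np)}n}.$$
*The expectations are over a new copy of $(W,\sigma)$, and $C$ depends only on $r$.*

**Corollary 5.2.** *Under the same assumptions, with probability at least $1-1/(np)$,*
$$\max_{j\ne k}\big(|\hat\tau_{jk}-\tau_{jk}|+|\hat\kappa_{jk}-\kappa_{jk}|\big)\le C(1+\lambda)\delta$$
*and*
$$\{(j,k):\kappa_{jk}\ge C(1+\lambda)\delta\}\subset\hat E\subset E,$$
*where $C$ depends only on $r$.*

By Lemma 3.3, the estimator is therefore consistent for the graph of every distribution of order $r$ and width at most $\lambda$. The main theorem gives its optimality in terms of the intrinsic strengths $\varepsilon_{jk}$.

**Theorem 5.3.** *Fix $r\ge2$ and $\Lambda>0$. There are positive constants $c,C,\varepsilon_0$, depending only on $r$ and $\Lambda$, such that the following hold for all $p\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

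*(a) For local edges,*
$$c\Big(\frac{\log p}{\varepsilon^2}+\frac{\sqrt{\log p}}{\varepsilon^{5/2}}\Big)\le n^*(\mathcal L(r,\Lambda),\varepsilon)\le C\Big(\frac{\log p}{\varepsilon^2}+\frac{\sqrt{\log p}}{\varepsilon^{5/2}}\Big)\log^{5r+1}\frac1\varepsilon .$$

*(b) For monotone edges,*
$$c\,\frac{\log p}{\varepsilon^2}\le n^*(\mathcal M(r,\Lambda),\varepsilon)\le C\,\frac{\log (p/\varepsilon)}{\varepsilon^2}.$$

*(c) For unrestricted edges, $n^*(\mathcal F(r,\Lambda),\varepsilon)\le C\varepsilon^{-4}\log(p/\varepsilon)$. If $r\ge3$ and $p\ge\varepsilon^{-10}$, then also $n^*(\mathcal F(r,\Lambda),\varepsilon)\ge c\,\varepsilon^{-4}\log p$.*

*In each case, once $n$ exceeds the upper bound, the estimator (7) with $\lambda=\Lambda$ is $\varepsilon$-accurate with probability at least $1-1/(np)$.*

The estimator does not need to know $\varepsilon$ or which case applies. The lower bounds hold for all estimators, whether or not they use ranks. Those in (a) and (b) use graphs that are empty or have one edge of strength exactly $\varepsilon$. Hence (a) and (b) also give the sample size for exact recovery when every edge has strength at least $\varepsilon$.

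Estimating even a one dimensional density of bounded variation to accuracy $\varepsilon$ takes order $\varepsilon^{-3}$ observations (Birgé, 1987). The smaller exponent in (a) gives a precise form to the gap between learning a graph and learning a distribution that Morrison et al. (2017) anticipated.

## 6 Examples

### 6.1 The nonparanormal

Suppose $(f_1(X_1),\dots,f_p(X_p))\sim N(0,\Sigma)$, where the $f_j$ are strictly increasing and $\Sigma$ is a correlation matrix. Let $\Omega=\Sigma^{-1}$.

**Corollary 6.1.** *This distribution has order 2 and width at most $\lambda=12\max_j\sum_{k\ne j}|\Omega_{jk}|$. The coefficient $\tau_{jk}$ has the sign of $-\Omega_{jk}$, and for an absolute constant $c>0$,*
$$\frac{c\,|\Omega_{jk}|}{\Omega_{jj}\Omega_{kk}}\le|\tau_{jk}|\le|\Omega_{jk}| .$$
*Hence $\hat E=E$ with probability at least $1-1/(np)$, provided every edge satisfies*
$$|\Omega_{jk}|\ge C\,\Omega_{jj}\Omega_{kk}(1+\lambda)\sqrt{\log(np)/n}.$$

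For $p$ at least a power of $n$ and bounded row sums, this is the rate of the rank estimators that assume a Gaussian copula.

### 6.2 Transformations that are not monotone

Consider the density proportional to $\exp\{-\frac12f(x)^T\Omega f(x)\}$ on $[0,1]^p$, where each $f_j$ has total variation at most $B$. This is the family whose normalizing constant led Liu, Lafferty and Wasserman to require monotonicity. It belongs to $\mathcal L(2,\Lambda)$ with $\Lambda=B^2\max_j\sum_{k\ne j}|\Omega_{jk}|$, so Theorem 5.3(a) applies.

If $f_j(x)=\cos2\pi x$, symmetry makes all the Kendall, Spearman and normal score correlations vanish. Methods based on those correlations then carry no information about the graph.

### 6.3 Smooth densities on sparse graphs

Let $e^H$ be any smooth positive density on $[0,1]^p$ whose graph has degree at most $d$, with $d\geq1$. Write $\partial_A=\prod_{l\in A}\partial_l$, and suppose $|\partial_AH|\le B$ for $2\le|A|\le d+1$. The fundamental theorem of calculus in each coordinate gives
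$$H(x)=H(0)+\sum_{A\ne\emptyset}\int_{[0,1]^A}\mathbf 1\{x_A>t\}\,\partial_AH(t,0)\,dt .$$
Only cliques contribute, and at most $2^d$ cliques contain a given vertex. So the distribution belongs to $\mathcal L(d+1,2^dB)$, as does its image under any strictly increasing transformations of the coordinates. No pairwise or additive structure is assumed.

## 7 Proofs

In Sections 7.1 and 7.2, constants depend only on $r$ unless indicated otherwise. In Sections 7.3 and 7.4 they may also depend on $\Lambda$.

### 7.1 Proof of Theorem 5.1

**Lemma 7.1.** *With probability at least $1-1/(4np)$, every quantile interval on every axis has probability between $1/(2M)$ and $2/M$.*

*Proof.* The probability of an interval has a $\mathrm{Beta}(a,m+1-a)$ distribution with $|a-m/M|\le1$. It exceeds $t$ with probability $\mathbb P(\mathrm{Bin}(m,t)<a)$. By Chernoff's bound, it falls outside the stated range with probability at most $2e^{-cm/M}\le2e^{-cC_0L}$. Sum over the $pM$ intervals. ∎

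We condition on batch 0 and on this event, and fix $(j,k)$. Define vectors in $\mathbb R^4$, indexed by $\sigma$, by
$$f_O(w)=\big(\tilde q(O)^{-1/2}\phi_O(T_\sigma w)\big)_\sigma,\qquad \theta^\beta=\sum_O\beta_Of_O .$$
If $f_O(W)\neq0$, then each half-line $I_l$ of $O$ contains $X_l$ or $X_l'$. This has probability at most $4\tilde q(O)$. Hence
$$\|f_O(W)\|_\infty\le2\sqrt M,\qquad \mathbb E\|f_O(W)\|_\infty^2\le16.\tag{8}$$

The loss $\theta\mapsto\log\sum_\eta e^{\theta_\eta}-\theta_\sigma$ is 2-Lipschitz in the supremum norm, and so also in the Euclidean norm. The excess risk of $\beta$ over the true conditional law is
$$\mathcal E(\beta)=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid W)\,\|\,\pi_\beta(\cdot\mid W)\big)\ge0 .$$

**Lemma 7.2.** *There is a vector $\beta^\circ$ with $\|\beta^\circ\|_1\le3\lambda$ and $\mathcal E(\beta^\circ)\le C\lambda\delta$.*

*Proof.* Orthants involving neither $j$ nor $k$ contribute equally to the four $\theta_\sigma$, so we omit them from $\theta$. The remaining ones satisfy $\int\sqrt q\,d|\nu|\le2\lambda$.

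Given such an $O$, shrink each $I_l$ to the union $I_l'$ of the quantile intervals that it contains. The resulting set $O'$ is a grid orthant or is empty. For a grid orthant $G$, put
$$\beta^\circ_G=\sqrt{\tilde q(G)}\;\nu\{O:O'=G\}.$$
Since $\tilde q(O')\le2q(O)$, we have $\|\beta^\circ\|_1\le2\sqrt2\,\lambda$.

Suppose that $\phi_O(T_\sigma W)\ne\phi_{O'}(T_\sigma W)$ for some $\sigma$. Then every $I_l$ contains $X_l$ or $X_l'$, and so does some $I_l\setminus I_l'$. The latter set lies in a single quantile interval. So this event has probability at most
$$\min\{2q(O),4r/M\}\le\sqrt{8rq(O)/M}.$$
Integrating against $|\nu|$ gives $\mathbb E\|\theta-\theta^{\beta^\circ}\|_\infty\le4\lambda\sqrt{8r/M}\le C\lambda\delta$. The Lipschitz property of the loss completes the proof. ∎

Let $\Xi_B$ be the supremum, over $\|\beta\|_1\le B$, of the absolute difference between the empirical risk on batch 1 and the population risk.

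**Lemma 7.3.** *For each fixed $B>0$, we have $\Xi_B\le\rho B/8$ with probability at least $1-(np)^{-4}$.*

*Proof.* Subtract from the loss its constant value $\log4$ at $\beta=0$. We use the contraction inequality of Maurer (2016). If $u_i:\mathbb R^4\to\mathbb R$ are $b$-Lipschitz and $\xi_i,\xi_{i\sigma}$ are independent random signs, then for any class of $\mathbb R^4$-valued functions,
$$\mathbb E\sup_f\sum_i\xi_iu_i(f(w_i))\le\sqrt2\,b\;\mathbb E\sup_f\sum_{i,\sigma}\xi_{i\sigma}f_\sigma(w_i).$$
Symmetrization, this inequality, and Bernstein's maximal inequality with (8) give
$$\mathbb E\,\Xi_B\le CB\,\mathbb E\max_O\Big|\frac1m\sum_{i,\sigma}\xi_{i\sigma}f_{O,\sigma}(W^{(i)})\Big|\le CB\Big(\sqrt{\frac Lm}+\frac{\sqrt M\,L}m\Big)\le CB\delta .$$
Here we used that there are at most $(2pM)^r$ grid orthants and that $M\le m/L$.

Talagrand's inequality (Bousquet, 2002) implies the following. For functions bounded by $b$ with variance at most $v$, the supremum $\Xi$ of the empirical process satisfies
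$$\Xi\le2\,\mathbb E\,\Xi+C\big(\sqrt{vt/m}+bt/m\big)$$
with probability at least $1-e^{-t}$. By (8) and Minkowski's inequality, we may take $b=4B\sqrt M$ and $v=64B^2$. With $t=4L$ we get $\Xi_B\le CB\delta$. Choose $C_1\ge8C$. ∎

Now take $B=4\{1+\|\beta^\circ\|_1+\mathcal E(\beta^\circ)/\rho\}\le C(1+\lambda)$, and work on the event of Lemma 7.3. Let $\mathcal B$ be the set of $\beta$ at which (6) exceeds its value at $\beta^\circ$ by at most $\rho$. It is convex and contains both $\beta^\circ$ and $\hat\beta$. If $\beta\in\mathcal B$ and $\|\beta\|_1\le B$, then
$$\mathcal E(\beta)+\rho\|\beta\|_1\le\mathcal E(\beta^\circ)+\rho\|\beta^\circ\|_1+\rho+2\,\Xi_B\le\rho B/2 .$$
Thus $\mathcal B$ has no point of norm exactly $B$. By convexity it lies inside the ball of radius $B$. The last display then gives $\mathcal E(\hat\beta)\le C(1+\lambda)\delta$.

Let $e_j,e_k$ be the true conditional means of the coins. We have
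$$\mathbb E[R\mid W]-\gamma(W)=(e_j-\hat e_j)(e_k-\hat e_k).$$
By Pinsker's inequality, each factor is at most $\{2\,\mathrm{KL}(\pi\|\pi_{\hat\beta})\}^{1/2}$ in absolute value. So the left side has $L^1$ norm at most $2\mathcal E(\hat\beta)$. A union bound over the pairs proves the theorem. ∎

### 7.2 Proof of Corollary 5.2

Condition on batches 0 and 1, and on the events used in Section 7.1. For an admissible partition put
$$a_Q=\mathbb E[R\mathbf 1_Q(W)],\qquad \alpha=\sum_Q|a_Q| .$$

**Lemma 7.4.** *We have $\mathbb E\zeta(\mathcal Q)\le2\alpha+C\delta$. If $\mathbb P(W\in Q)\le B/N$ for every cell, then for a constant $c_B>0$ depending only on $B$,*
$$\mathbb E\zeta(\mathcal Q)\ge c_B\min\big\{\alpha,\ \alpha^2\sqrt{m/N}\big\}-C\delta .$$

*Proof.* Let $u(x)=\sqrt{s^2+x^2}$, so that $|u'|\le1$ and $|u'''|\le3/s^2$. The variables $\hat a_Q+\hat a_Q'$ and $\hat a_Q-\hat a_Q'$ have means $2a_Q$ and $0$. They have a common variance $v_Q\le32\,\mathbb P(W\in Q)/m$. Each is a sum of $2m$ independent terms whose centered third absolute moments are at most $C\,\mathbb P(W\in Q)/m^3$.

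Replace these terms one at a time by Gaussians with the same mean and variance. By Taylor's theorem, the expectation of $u$ changes in total by at most $C\,\mathbb P(W\in Q)/(sm)^2$. Summed over the cells, these errors are at most $CN/m\le C\delta$. Therefore, with $G$ standard normal,
$$\Big|\mathbb E\zeta(\mathcal Q)-\sum_Q\varphi_Q(2a_Q)\Big|\le C\delta,\qquad \varphi_Q(x)=\mathbb Eu(x+\sqrt{v_Q}\,G)-\mathbb Eu(\sqrt{v_Q}\,G).$$
Each $\varphi_Q$ is even, convex and 1-Lipschitz, and vanishes at zero. This gives the upper bound.

Under the additional assumption, $v_Q\le32Bs^2$. Since $u''(x)=s^2(s^2+x^2)^{-3/2}$, restricting to $|G|\le1$ shows that $\varphi_Q''(x)\ge c_B/s$ for $|x|\le s$. Hence $\varphi_Q(x)\ge c_Bs\,\omega(x/s)$, where $\omega(t)=t^2/2$ for $|t|\le1$ and $\omega(t)=|t|-1/2$ otherwise. By Jensen's inequality,
$$\sum_Q\varphi_Q(2a_Q)\ge c_BNs\,\omega\Big(\frac{2\alpha}{Ns}\Big)\ge c_B\min\Big\{\alpha,\frac{\alpha^2}{Ns}\Big\}.$$
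Finally, $Ns=\sqrt{N/m}$. ∎

Changing one of the $2m$ copies of $(W,\sigma)$ changes $\zeta(\mathcal Q)$ by at most $16/m$. There are $(np)^{O(r)}$ statistics in all. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-1/(2np)$,
$$\text{every }\zeta(\mathcal Q)\text{ and every linear statistic is within }C\delta\text{ of its mean.}\tag{9}$$

Replacing $O$ by the set $O'$ of Lemma 7.2 changes $\mathbb E[\gamma\mathbf 1_O(Y)]$ by at most $2r/M\le C\delta$. Together with Theorem 5.1 and (9), this proves the bounds for $\hat\tau$ and $\hat\kappa$. The first inclusion follows.

If $(j,k)\notin E$, then $\gamma=0$. Taking $g=\pm1$ on the cells in Theorem 5.1 gives $\alpha\le C(1+\lambda)\delta$ for every partition. By Lemma 7.4 and (9), both $\hat\kappa_{jk}$ and $\hat\zeta_{jk}$ are then at most $C(1+\lambda)\delta$. So $\hat E\subset E$ if $C_2$ is large enough. ∎

### 7.3 Proof of the upper bounds in Theorem 5.3

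By Lemmas 3.3 and 3.4, $\kappa_{jk}\ge c\,\varepsilon_{jk}$ for a monotone edge, and $\kappa_{jk}\ge c\,\varepsilon_{jk}^2$ for any edge. Corollary 5.2 therefore gives $\varepsilon$-accuracy when $n\ge CL\varepsilon^{-2}$ in case (b), and when $n\ge CL\varepsilon^{-4}$ in case (c). After enlarging $C$, we may replace $L$ by $\log(p/\varepsilon)$.

Case (a) needs two more lemmas. For a function $g$ on $\mathbb R^v$, choose a set $T$ of coordinates, fix the others, and choose a finite product grid in the coordinates of $T$. Add the absolute values of the $|T|$-fold mixed differences of $g$ over the cells of the grid. Let $V(g)$ be the supremum of this sum over all choices, where $T=\emptyset$ gives $\sup|g|$. The first lemma is a chain rule; compare Basu and Owen (2016).

**Lemma 7.5.** *Suppose each component of $\theta:\mathbb R^v\to\mathbb R^4$ has the form $\int\prod_{i=1}^vu_{i,a}(y_i)\,\nu'(da)$, where the $u_{i,a}$ are monotone with values in $[0,1]$ and $\nu'$ has total variation at most $B$. If $\Psi:\mathbb R^4\to\mathbb R$ is smooth, then $V(\Psi\circ\theta)$ is bounded by a constant depending only on $v$, $B$ and $\Psi$.*

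*Proof.* Fix $T$ and a grid, and label the grid points on each axis by consecutive integers. Interpolate each $u_{i,a}$ linearly between the labels. This gives a function $\tilde\theta(t)$ that agrees with $\theta$ on the grid, is multilinear on each unit cube, and takes values in $[-B,B]^4$.

Each interpolated factor has total variation at most one. So for nonempty $U\subset T$ we have $\|\partial_U\tilde\theta(t)\|_1\le G_U(t_U)$, where $G_U$ depends only on $t_U$ and $\int G_U\,dt_U\le4B$.

The sum of absolute mixed differences is at most $\int|\partial_T(\Psi\circ\tilde\theta)|\,dt$. By the chain rule, the integrand is at most a constant times the sum, over partitions of $T$ into blocks $U$, of $\prod_UG_U(t_U)$. The blocks are disjoint, so the integral of each product factorizes and is bounded. ∎

**Lemma 7.6.** *Let $P\in\mathcal L(r,\Lambda)$ and $\varepsilon_{jk}\ge\varepsilon$, and put $\varkappa=\log^{2r}(1/\varepsilon)$. Suppose that the event of Lemma 7.1 holds and that $n\ge CL\varkappa^2/\varepsilon^2$. Then some admissible partition satisfies*
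$$N\le C\varkappa/\varepsilon,\qquad \sum_Q\big|\mathbb E[\gamma(W)\mathbf 1_Q(W)]\big|\ge c\,\varepsilon/\varkappa,\qquad \max_Q\mathbb P(W\in Q)\le C/N .$$

*Proof.* Let $S$ consist of $j$, $k$ and the coordinates on which $D(z)$ depends, and put $v=2|S|\le2r$. Normalize the $\mu_l$ to be probability measures. Let $\bar\mu$ be their product over the $v$ coordinates of $w_S=(y_S,y_S')$. The marginal law of $X_l$ has $\mu_l$-density at least $e^{-\Lambda}$. Hence an interval of level $\ell$ has $\mu_l$-mass at most $2e^\Lambda2^{-\ell}$.

*Step 1: a density of bounded variation.* Condition on the coordinates of $X$ and $X'$ outside $S$. Keep in $\theta_\sigma$ only the orthants that involve a coordinate of $S$. As a function of $w_S$, $\theta$ then has the form required in Lemma 7.5, with $B=2r\Lambda$.

The conditional $\bar\mu$-density of $W_S$ is $\frac b4\sum_\sigma e^{\theta_\sigma}$, where the normalizing factor $b\le e^{2r\Lambda}$ does not depend on $w_S$. This density is bounded, which gives the last assertion for every product partition on $S$. The product of this density with $\gamma$ is $b\,\Psi(\theta)$, where
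$$\Psi(\theta)=\frac{e^{\theta_{++}+\theta_{--}}-e^{\theta_{+-}+\theta_{-+}}}{\sum_\sigma e^{\theta_\sigma}} .$$

Let $g(w_S)$ be the average of $b\,\Psi(\theta)$ over the coordinates outside $S$. Then $\mathbb E[\gamma\mathbf 1_Q]=\int_Qg\,d\bar\mu$, and $V(g)\le C$ by Lemma 7.5. By (4), the sign of $\gamma$ depends only on $w_S$. So no cancellation occurs in the average, and Lemma 3.4 gives
$$\|g\|_1=\mathbb E|\gamma|\ge c\,\varepsilon,\tag{10}$$
where $\|\cdot\|_1$ is the norm of $L^1(\bar\mu)$.

*Step 2: decay across levels.* On one axis, let $\Pi_\ell$ be conditional expectation under the base measure given the partition of level $\ell$. Let $\Pi_{K+1}$ be the identity and $\Pi_{-1}=0$. For $\boldsymbol\ell\in\{0,\dots,K+1\}^v$, put $|\boldsymbol\ell|=\sum_i\ell_i$ and
$$g_{\boldsymbol\ell}=\prod_{i=1}^v\big(\Pi^{(i)}_{\ell_i}-\Pi^{(i)}_{\ell_i-1}\big)g,\qquad\text{so that}\qquad g=\sum_{\boldsymbol\ell}g_{\boldsymbol\ell}.$$
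We claim that
$$\|g_{\boldsymbol\ell}\|_1\le C2^{-|\boldsymbol\ell|}.\tag{11}$$

Let $T=\{i:\ell_i\ge1\}$. Conditional expectations contract $L^1$, so it suffices to bound the norm of $\prod_{i\in T}(I-\Pi^{(i)}_{\ell_i-1})g$. Fix the coordinates outside $T$. On each axis $i\in T$, draw two independent points from the base measure conditioned on each interval of level $\ell_i-1$. Each product $Q$ of these intervals then contains a random box. Write $\Delta_Qg$ for the mixed difference of $g$ over that box.

By Jensen's inequality, the $L^1$ norm over the coordinates in $T$ is at most $\sum_Q\bar\mu(Q)\,\mathbb E|\Delta_Qg|$. The boxes are distinct cells of a single grid, so $\sum_Q|\Delta_Qg|\le V(g)$. Also $\bar\mu(Q)\le C2^{-|\boldsymbol\ell|}$. This proves (11).

*Step 3: choosing the partition.* By (11),
$$\sum_{|\boldsymbol\ell|>t}\|g_{\boldsymbol\ell}\|_1\le Ct^{v-1}2^{-t}.$$
Choose an integer $t$, with $2^t$ of order $\varkappa/\varepsilon$, for which this is at most half the lower bound in (10). The assumption on $n$ ensures that $2^t\le\min(M,\sqrt m)$.

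At most $(t+1)^v\le C\varkappa$ vectors satisfy $|\boldsymbol\ell|\le t$. One of them therefore has $\|g_{\boldsymbol\ell}\|_1\ge c\,\varepsilon/\varkappa$. The partition with these levels is admissible. Since $g_{\boldsymbol\ell}$ is a signed sum of at most $2^v$ conditional expectations of $\prod_i\Pi^{(i)}_{\ell_i}g$, we have
$$\|g_{\boldsymbol\ell}\|_1\le2^v\Big\|\prod_i\Pi^{(i)}_{\ell_i}g\Big\|_1=2^v\sum_Q\Big|\int_Qg\,d\bar\mu\Big| .$$
∎

To finish the proof of (a), suppose that, for a large constant $C'$,
$$n\ge C'\Big\{L(\varkappa/\varepsilon)^2+\sqrt L\,(\varkappa/\varepsilon)^{5/2}\Big\}.\tag{12}$$
Work on the events of Section 7.2, where $\hat E\subset E$. Let $\varepsilon_{jk}\ge\varepsilon$, and take the partition of Lemma 7.6. By Theorem 5.1 and (12),
$$\alpha\ge c\,\varepsilon/\varkappa-C\delta\ge c\,\varepsilon/(2\varkappa).$$
Lemma 7.4 and (9) now give
$$\hat\zeta_{jk}\ge c\min\big\{\varepsilon/\varkappa,\ \sqrt n\,(\varepsilon/\varkappa)^{5/2}\big\}-C\delta .$$
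By (12), this exceeds the threshold in (7). So $(j,k)\in\hat E$.

It remains to remove $\log n$ from (12). When $n$ equals the upper bound in (a), $L$ is at most a multiple of $\log p\,\log(1/\varepsilon)$, and the multiple grows only logarithmically with the leading constant. So (12) holds there if that constant is large. It continues to hold for larger $n$, since $n/L$ and $n/\sqrt L$ are increasing. ∎

### 7.4 Proof of the lower bounds in Theorem 5.3

Let $P_0$ be uniform on $[0,1]^p$, so that its graph is empty. We construct alternatives that each have an edge of strength at least $\varepsilon$. Let $\bar P$ be a mixture of their $n$-fold products. If an estimator is $\varepsilon$-accurate with probability $2/3$, the event $\hat E=\emptyset$ shows that $\|\bar P-P_0^n\|_{\rm TV}\ge1/3$. This is impossible when $\chi^2(\bar P,P_0^n)\le1/4$.

*Cases (a) and (b).* Cut $[0,1]$ into $N$ equal intervals. For $\xi\in\{\pm1\}^N$, let $u_\xi$ equal $\xi_a$ on the left half of the $a$th interval and $-\xi_a$ on its right half. For $\varepsilon\le1/4$, the density
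$$f_\xi(x,y)=1+2\varepsilon\,u_\xi(x)\,\mathrm{sign}(y-\tfrac12)$$
has uniform marginals and is at distance $\varepsilon$ from independence. Up to a constant, its logarithm is $\mathrm{artanh}(2\varepsilon)\,u_\xi(x)\,\mathrm{sign}(y-\frac12)$. Its total width is therefore at most $8N\,\mathrm{artanh}(2\varepsilon)\le24N\varepsilon$.

Choose $\xi$ uniformly. Place $f_\xi$ on one of $\lfloor p/2\rfloor$ disjoint pairs of coordinates, also chosen uniformly, and leave the other coordinates independent and uniform. Since $\int f_\xi f_{\xi'}=1+4\varepsilon^2\langle\xi,\xi'\rangle/N$,
$$\chi^2(\bar P,P_0^n)\le\frac{\cosh^N(4n\varepsilon^2/N)-1}{\lfloor p/2\rfloor}\le\frac{\exp\big(\min\{4n\varepsilon^2,\ 8n^2\varepsilon^4/N\}\big)-1}{\lfloor p/2\rfloor}.$$
This is at most $1/4$ when the minimum is at most $c\log p$.

For $N=1$ the edge is monotone, which proves (b). For $N=\lfloor\Lambda/(24\varepsilon)\rfloor$ the model belongs to $\mathcal L(r,\Lambda)$. Accuracy then requires both $n\ge c\,\varepsilon^{-2}\log p$ and $n\ge c\,\varepsilon^{-2}\sqrt{N\log p}$, which proves (a).

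*Case (c).* Write $\tilde x_l=\mathrm{sign}(x_l-\frac12)$. For an integer $s$ chosen below, take $s$ disjoint blocks of $\{3,\dots,p\}$, each of size $\lfloor(p-2)/s\rfloor$. Let $B$ contain one uniformly chosen index from each block. With $a=\Lambda/(16s)$, define the density
$$f_B(x)=\prod_{l\in B}\big(1+\tilde x_1\tilde x_2\tilde x_l\tanh a\big)\propto\exp\Big(a\,\tilde x_1\tilde x_2\sum_{l\in B}\tilde x_l\Big).$$
Expanding $\tilde x_l=2\cdot\mathbf 1\{x_l>\frac12\}-1$ shows that $f_B$ has order 3 and total width at most $16as=\Lambda$.

Its edge $(1,2)$ has strength $\frac12\mathbb E|\tanh(a\sum_{l\in B}\tilde X_l)|$. The variables $\tilde X_1\tilde X_2\tilde X_l$, $l\in B$, are independent signs with mean $\tanh a$. So $\mathbb E|\sum_{l\in B}\tilde X_l|\ge c\sqrt s$. The argument of $\tanh$ is bounded by $\Lambda/16$, and hence $\varepsilon_{12}\ge c_1/\sqrt s$ for some constant $c_1\in(0,1]$.

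Take $s=\lfloor c_1^2/\varepsilon^2\rfloor$, so that $\varepsilon_{12}\ge\varepsilon$. Then $s\le p^{1/5}$, and each block has at least $p^{4/5}/2$ elements. Since $\int f_Bf_{B'}=(1+\tanh^2a)^{|B\cap B'|}$,
$$1+\chi^2(\bar P,P_0^n)\le\big(1+2p^{-4/5}e^{na^2}\big)^s\le\exp\big(2p^{-3/5}e^{na^2}\big).$$
If $na^2\le\frac12\log p$, the right side is at most $\exp(2p^{-1/10})\le e^{2\varepsilon}\le5/4$. Accuracy therefore requires $n>(\log p)/(2a^2)\ge c\,\varepsilon^{-4}\log p$. ∎

### 7.5 Proof of Corollary 6.1

By invariance we may take $X\sim N(0,\Sigma)$ and $H(x)=-\sum_{j<k}\Omega_{jk}x_jx_k$. The identity
$$x=\int_0^\infty\big(\mathbf 1\{x>t\}-\mathbf 1\{x\le-t\}\big)\,dt$$
writes $x_jx_k$ as an integral over four families of orthants. Since $1-\Phi(t)\le\frac12e^{-t^2/2}$, their weighted mass is
$$4\int_0^\infty\!\!\int_0^\infty\{1-\Phi(t\vee u)\}^{1/2}\,dt\,du\le\frac8{\sqrt2}\int_0^\infty te^{-t^2/4}\,dt<12 .$$
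This proves the bound on the width.

The function $\gamma\chi$ is invariant under each $T_\sigma$, so we may compute $\tau_{jk}$ with $W=(X,X')$. Let $U=(X-X')/\sqrt2\sim N(0,\Sigma)$. The exchanges fix $X+X'$ and change the signs of $U_j$ and $U_k$. Hence
$$J=-\Omega_{jk}U_jU_k,\qquad h_j=-U_j\sum_{l\ne j,k}\Omega_{jl}U_l ,$$
and similarly for $h_k$. Lemma 3.2 gives the sign of $\tau_{jk}$, and $|\tau_{jk}|=\mathbb E|\gamma|\le\mathbb E|J|\le|\Omega_{jk}|$.

For the lower bound, define two-dimensional vectors $V$ and $a$ by
$$V_i=\Omega_{ii}^{1/2}U_i,\qquad a_i=\Omega_{ii}^{-1/2}\sum_{l\ne j,k}\Omega_{il}U_l,\qquad i\in\{j,k\}.$$
Let $B$ be the $\{j,k\}$ block of $\Omega$ scaled to have unit diagonal. Then $h_i=-V_ia_i$ and $J=-B_{jk}V_jV_k$. The conditional covariance of $V$ given the other coordinates is $B^{-1}$. So $G=\mathrm{Cov}(V)$ satisfies $0\prec G^{-1}\preceq B\preceq2I$.

The vector $BV+a$ has entries $\Omega_{ii}^{-1/2}(\Omega U)_i$. These have unit variance, and $\mathrm{Cov}(BV+a,V)=I$. Given $V$, the vector $a$ therefore has mean $(G^{-1}-B)V$ and coordinate variances at most one. On $V\in[-1,1]^2$ we get $\mathbb E(\|a\|_2^2\mid V)\le10$, so $\|a\|_2^2\le20$ with conditional probability at least $1/2$.

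On that square the density of $V$ is at least $e^{-2}/(2\pi\sqrt{\Omega_{jj}\Omega_{kk}})$. Lemma 3.2 now yields
$$\mathbb E|\gamma|\ge\frac{c\,|B_{jk}|}{\sqrt{\Omega_{jj}\Omega_{kk}}}=\frac{c\,|\Omega_{jk}|}{\Omega_{jj}\Omega_{kk}} .$$
The statement about $\hat E$ follows from Corollary 5.2. ∎

## 8 Concluding Remarks

We have found the minimax sample size for estimating a high dimensional graph when both the marginals and the potentials are unknown and the potentials have bounded variation. As with the nonparanormal, the estimator depends only on ranks and is computed by convex optimization. For pairwise models and for graphs of bounded degree, the cost of leaving the Gaussian copula is the additive term $\varepsilon^{-5/2}\sqrt{\log p}$, apart from logarithmic factors in $1/\varepsilon$.

Several questions remain. We have not determined the power of $\log(1/\varepsilon)$ in Theorem 5.3(a), and the constants in that theorem grow exponentially with $\Lambda$. For unbounded potentials other than the nonparanormal, our guarantee is in terms of $\kappa_{jk}$ and not total variation. The threshold (7) requires a bound on the width, and its constants have not been calibrated for practical use.
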